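# On the Sufficiency of Minimal Excitation in Joint Schemes for Computation and Learning under Unknown Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—A joint scheme solves a variational inequality while estimating its parameter from noisy linear observations taken at its own iterates. The least that can be asked of such data is *minimal excitation*: the smallest eigenvalue of the design matrix should diverge. Under feedback, existing consistency theorems require this eigenvalue to outgrow a logarithm, or they require the noise to be Gaussian or of known law. We construct a single estimator that knows neither the noise law nor the feedback rule, converges without any excitation, and is consistent whenever minimal excitation holds. The noise must satisfy an integral condition on a regularized Fisher information. The guarantee holds at almost every parameter when the Fisher information is finite, and at every parameter when it is infinite. Convergent joint schemes for strongly monotone and merely monotone maps follow. We also show that minimal excitation does not suffice for all noise laws, and that the integral condition is sharp as a growth requirement. There is a smooth noise density, arbitrarily close to the Gaussian, and a minimally exciting feedback rule under which every estimator fails on nearly half of a rectangle of parameters.

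## I. INTRODUCTION

Optimization and equilibrium models are usually solved after their parameters have been estimated. In a market this order is often unavailable, since firms learn the price function only from the prices that their own outputs produce. Computation and learning must then proceed together.

Jiang and Shanbhag [1] formulate this task as a variational inequality VI$(K_x,F(\cdot;\theta^*))$, in which one seeks $x^*\in K_x$ with
$$(x-x^*)^TF(x^*;\theta^*)\ge0\quad\text{for all }x\in K_x. \tag{1}$$
The vector $\theta^*$ is unknown, and each iterate $x^k$ yields a noisy observation of $g(x^k)^T\theta^*$. Their scheme couples a projection step with least squares, and its analysis takes the consistency of the estimates as given. Later work obtains consistency from a learning problem that is separate from the decisions [2], [3].

When the decisions generate the data, two obstacles appear. First, the iterates may fail to excite some directions, which leads to incomplete learning [4], [5]. Second, feedback may prevent learning even if every direction is excited. This paper concerns the second obstacle. We ask whether $\lambda_{\min}(V_k)\to\infty$ is enough, where $V_k$ is the design matrix.

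For deterministic regressors it is [6]. Under feedback, Lai and Wei [7] prove consistency of least squares when $\lambda_{\min}(V_k)/\log\lambda_{\max}(V_k)\to\infty$, and show that least squares can fail otherwise. For Gaussian noise, a logarithm also appears in worst-case lower bounds for all estimators [8], [9]. Sternby [10], Rootzén and Sternby [11] and Kumar [12] remove it at almost every parameter, using the fact that least squares is a posterior mean under Gaussian noise. Hu [13] studies Bayes estimates for a known noise density, assuming strong unimodality or a discrete prior. Guo's weighted least squares [14] converges under general noise, but its consistency guarantee again needs more than minimal excitation. The Lai–Wei condition remains the working hypothesis in recent work [15], [16], although feedback can produce excitation of exactly logarithmic order [17].

This paper makes the following contributions.

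1. We give one estimator, independent of the noise law, for which minimal excitation suffices under every feedback rule with bounded regressors (Theorem 4). The noise condition covers Gaussian, Laplace, logistic and finite-variance Student laws, and finite Gaussian mixtures. It also covers every finite-variance law with an atom or a density jump, and for these laws no parameter is exceptional. Theorem 5 gives the resulting joint schemes.
2. We show that for some smooth noise laws no method, including the Bayes estimator, can learn under minimal excitation (Theorem 9). The two results meet at an exact growth threshold (Corollary 10).

Several ingredients are borrowed. Correcting a pilot estimate with an estimated score goes back to adaptive estimation [18], [19], and our score estimate is of the penalized type in [20]. We use the energy identity of [7], a summation argument from [14], and the integration by parts behind the van Trees inequality [21], here to obtain an upper bound. The tracking rule in Lemma 7 develops the examples in [7], [8].

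Section II describes the problems and the noise condition. Section III proves convergence, Section IV proves the impossibility result, and Section V concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\|v\|_V^2=v^TVv$, $\mathbf I$ is the identity matrix, and $\Pi_K$ is the projection onto $K$. Distances between laws are in total variation. The positive constants $c,C$ may change from line to line.

## II. SOURCE PROBLEMS AND FRAMEWORK

### A. Source problems

Both of the following are taken from [1].

*a) Optimization with unknown weights:* One minimizes a convex combination of costs $\sum_i\theta_i^*h_i(x)$, with unknown nonnegative weights, while observing its noisy value. Here $F$ is the gradient and $g=(h_1,\dots,h_m)^T$.

*b) Nash–Cournot games with unknown prices:* The price is a combination of known functions of total output, with unknown coefficients. Here $F$ collects the negative marginal profits, and the noisy price is observed.

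### B. A general feedback framework

In both cases the observations have the form
$$y_k=g_k^T\theta^*+\xi_k,\qquad \theta^*\in\mathbb R^m. \tag{2}$$

**Assumption 1 (A1):**

1. The $\xi_k$ are i.i.d. copies of a variable $\xi$ with law $\nu$, mean zero and finite variance.
2. Each $g_k$ is a measurable function of $y_1,\dots,y_{k-1}$ and an independent random seed. These functions, called the *policy*, do not depend on $\theta^*$ and are bounded by a known constant.

Let $\mathcal G_k$ be generated by the seed and $y_1,\dots,y_k$. Define
$$V_k=\mathbf I+\sum_{i\le k}g_ig_i^T,\qquad \mathcal N=\Big\{v:\sum_k(g_k^Tv)^2<\infty\Big\}.$$
The random subspace $\mathcal N$ consists of the unexcited directions. By compactness of the unit sphere, $\mathcal N=\{0\}$ exactly when $\lambda_{\min}(V_k)\to\infty$.

Our aim is to learn $\theta^*$ modulo $\mathcal N$. One cannot do better in general. For deterministic regressors and a positive noise density with finite Fisher information, parameters differing by an element of $\mathcal N$ give equivalent laws [22].

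### C. Regularized Fisher information

Let $H$ be the Sobolev space on $\mathbb R$ with $\|u\|_H^2=\sum_{i=0}^3\int(u^{(i)})^2$. The functions $u,u',u''$ are bounded by $\|u\|_H$. For $0<\delta\le1$, set
$$J_\delta=\sup_{u\ne0}\frac{(\mathbb Eu'(\xi))^2}{\mathbb Eu(\xi)^2+\delta\|u\|_H^2}
=\max_{u\in H}\big\{2\mathbb Eu'(\xi)-\mathbb Eu(\xi)^2-\delta\|u\|_H^2\big\}. \tag{3}$$
This number is positive and finite for every law. The maximizer $\varphi_\delta$ of the second expression satisfies
$$\mathbb E[\varphi_\delta(\xi)u(\xi)]+\delta\langle\varphi_\delta,u\rangle_H=\mathbb Eu'(\xi),\qquad u\in H. \tag{4}$$
Hence $J_\delta=\mathbb E\varphi_\delta'=\mathbb E\varphi_\delta^2+\delta\|\varphi_\delta\|_H^2$ and $\|\varphi_\delta\|_H\le1/\delta$.

As $\delta\downarrow0$, $J_\delta$ increases to the Fisher information $J\in(0,\infty]$. If $J<\infty$, then $\nu$ has an absolutely continuous density $f$, and $\psi=-f'/f$ satisfies $\mathbb E\psi=0$, $\mathbb E\psi^2=J$ and $\mathbb Eu'=\mathbb E[u\psi]$ for $u\in H$ [23, Theorem 4.2].

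**Assumption 2 (A2):** With $D(\delta)=1/J_\delta-1/J$ and $1/\infty=0$,
$$\int_0^1D(\delta)\,\frac{d\delta}{\delta}<\infty.$$

Put $\chi_\delta=(\varphi_\delta-\mathbb E\varphi_\delta)/J_\delta$. Let $\chi_0=\psi/J$ if $J<\infty$, and $\chi_0=0$ otherwise. Since $\mathbb E\chi_\delta^2\le1/J_\delta$ and $\mathbb E[\chi_\delta\chi_0]=\mathbb E\chi_0^2=1/J$, we have
$$\mathbb E\chi_\delta=0,\quad \mathbb E\chi_\delta'=1,\quad \mathbb E(\chi_\delta-\chi_0)^2\le D(\delta),\quad |\chi_\delta'|,|\chi_\delta''|\le(\delta J_1)^{-1/2}. \tag{5}$$

**Lemma 1:** A law with finite variance satisfies (A2) in each of the following cases.

1. It has an atom.
2. It has a density with finite, unequal one-sided limits at some point.
3. It has an absolutely continuous density $f$, with $f'$ of bounded variation and $\mathbb E|f'/f|^{2+\epsilon}<\infty$ for some $\epsilon>0$.

In the first two cases $J=\infty$.

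*Proof:* In cases 1 and 2, let $x_0$ be the point in question. Use $u(x)=u_0((x-x_0)/\tau)$ in (3), where $\tau=\delta^{1/6}$, $u_0\in C_c^\infty$ and $u_0(0)=u_0'(0)=1$. Then $\delta\|u\|_H^2\le C\tau$. For small $\tau$, an atom gives $\mathbb Eu'\ge c/\tau$ and $\mathbb Eu^2\le C$. A jump gives $|\mathbb Eu'|\ge c$ and $\mathbb Eu^2\le C\tau$. Either way, $J_\delta\ge c\delta^{-1/6}$.

In case 3, $J-J_\delta=\min_u\{\mathbb E(u-\psi)^2+\delta\|u\|_H^2\}$. Let $\psi_t=-f'/(f+t)$ for $0<t\le1$. Splitting at $|\xi|=t^{-1/6}$ gives $\mathbb P(f(\xi)\le\sqrt t)\le Ct^{1/3}$. Hölder's inequality then gives $\mathbb E(\psi_t-\psi)^2\le Ct^c$.

The supremum and $L^2$ norms of $\psi_t$ are $O(1/t)$, and its variation is $O(t^{-2})$. Since $f$ is bounded, mollifying $\psi_t$ at width $t^4$ gives $u$ with $\mathbb E(u-\psi_t)^2\le Ct$ and $\|u\|_H^2\le Ct^{-26}$. Taking $t=\delta^{1/27}$ bounds $D(\delta)$ by a constant times a positive power of $\delta$. ∎

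## III. OBSERVATIONS CORRUPTED BY UNKNOWN NOISE

In this section we rescale the parameter so that $\|g_k\|\le1$. Section III-A treats learning under an arbitrary policy, and Section III-B couples it with computation.

### A. Convergence of the estimates

The estimator applies least squares to transformed observations.

**Algorithm 1:** Set $W_0=\mathbf I$ and $\bar\theta_0=0$.

1. Update a weighted pilot estimate:
$$a_k=\|g_k\|_{W_{k-1}^{-1}},\qquad W_k=W_{k-1}+a_kg_kg_k^T,\qquad \bar\theta_k=W_k^{-1}\sum_{i\le k}a_ig_iy_i.$$
2. Let $\nu_n$ be the empirical law of the residuals $y_k-g_k^TV_{k-1}^{-1}\sum_{i<k}g_iy_i$, for $k\le n$.
3. Put $\delta_k=\max(a_k,k^{-1/7})$. Let $\tilde\chi_k$ be $\chi_{\delta_k}$ computed with $\nu_{k^2}$ in place of $\nu$. Set
$$\tilde z_k=g_k^T\bar\theta_{k-1}+\tilde\chi_k(y_k-g_k^T\bar\theta_{k-1}),\qquad \tilde\theta_k=V_k^{-1}\sum_{i\le k}g_i\tilde z_i.$$

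For an empirical law, (4) reduces to a finite linear system. The estimate $\tilde\theta_k$ is available at time $k^2$.

We first collect some properties of recursive least squares.

**Lemma 2:** Let $\|v_k\|\le1$, $U_k=\mathbf I+\sum_{i\le k}v_iv_i^T$ and $h_k=v_k^TU_k^{-1}v_k$. Given a vector $R_0$ and scalars $r_k$, define
$$R_k=R_0+\sum_{i\le k}v_ir_i,\qquad Q_k=\|R_k\|_{U_k^{-1}}^2,\qquad e_k=v_k^TU_{k-1}^{-1}R_{k-1},$$
and the energy $\mathcal E=\sup_{k\ge0}Q_k+\sum_ke_k^2$.

(a) For every finite index set $S$, $\sum_{k\in S}h_k\le m\log(1+|S|)$. Moreover, $\sum_k\|U_k^{-1}v_k\|^2\le m$ and
$$U_k^{-1}R_k-U_{k-1}^{-1}R_{k-1}=U_k^{-1}v_k(r_k-e_k).$$

(b) $\mathcal E\le7(\|R_0\|^2+\sum_kr_k^2)$.

(c) Suppose $v_k$ is predictable, $R_0$ is measurable at time zero, and the $r_k$ are square-integrable martingale differences. Then $\mathbb E\mathcal E\le C\,\mathbb E(\|R_0\|^2+\sum_kh_kr_k^2)$, with $C$ absolute.

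*Proof:* We have $h_k=1-\det U_{k-1}/\det U_k\le\log(\det U_k/\det U_{k-1})$. Deleting the vectors outside $S$ can only increase the remaining $h_k$, which proves the first claim. The Sherman–Morrison formula gives the recursion in (a), the bounds $h_k\le1/2$ and $\|U_k^{-1}v_k\|^2\le\operatorname{tr}(U_{k-1}^{-1}-U_k^{-1})$, and
$$Q_k-Q_{k-1}=r_k^2-(1-h_k)(r_k-e_k)^2. \tag{6}$$
Summing (6) and using $e_k^2\le2r_k^2+2(r_k-e_k)^2$ proves (b).

For (c), assume that the right side is finite and truncate at a finite horizon. Then $\mathbb E\mathcal E<\infty$ by (b). Expanding (6) yields
$$\mathcal E\le3\Big(Q_0+\sum_kh_kr_k^2+\sup_k|M_k|\Big),\qquad M_k=2\sum_{i\le k}(1-h_i)e_ir_i.$$
Since $e_k^2\le2h_kQ_{k-1}$, the quadratic variation satisfies $[M]\le8\mathcal E\sum_kh_kr_k^2$. Davis's inequality, $\mathbb E\sup|M_k|\le C\,\mathbb E([M]^{1/2})$, gives
$$\mathbb E\sup_k|M_k|\le C(\mathbb E\mathcal E)^{1/2}\Big(\mathbb E\sum_kh_kr_k^2\Big)^{1/2}.$$
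Absorb the first factor and let the horizon grow. ∎

In Lemma 3 and in the proof of Theorem 4, $\theta^*$ is an arbitrary fixed vector if $J=\infty$. If $J<\infty$, it is standard normal and independent of the seed and the noise. Write $\mathcal F_k=\mathcal G_k\vee\sigma(\theta^*)$ and $h_k=g_k^TV_k^{-1}g_k$. Let $z_k,\hat\theta_k$ be defined like $\tilde z_k,\tilde\theta_k$, from the same data, but with the true $\chi_{\delta_k}$.

**Lemma 3:** Suppose (A1) and (A2) hold. Then
$$z_k=g_k^T\theta^*+\chi_0(\xi_k)+\eta_k+b_k,$$
where the $\eta_k$ are square-integrable martingale differences for $\mathcal F_k$, and
$$\mathbb E\sum_kh_k\eta_k^2<\infty,\qquad \mathbb E\Big(\sum_kb_k^2\Big)^{1/2}<\infty.$$

*Proof:* Apply Lemma 2 with $v_k=\sqrt{a_k}\,g_k$, so that $U_k=W_k$ and $v_k^TU_k^{-1}v_k=a_k^3/(1+a_k^3)$. If $n$ indices have $a_k\ge t$, part (a) gives $nt^3/2\le m\log(1+n)\le7mn^{1/7}$. Therefore, on every path,
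$$\#\{k:a_k\ge t\}\le Ct^{-7/2},\qquad \sum_ka_k^4\le C. \tag{7}$$

Now take $R_0=-\theta^*$ and $r_k=\sqrt{a_k}\,\xi_k$, so that $R_k=W_k(\bar\theta_k-\theta^*)$. By part (c) and (7), the corresponding energy $\bar{\mathcal E}$ is integrable. The pilot errors $d_k=g_k^T(\bar\theta_{k-1}-\theta^*)$ satisfy
$$d_k^2\le a_k^2\bar{\mathcal E},\qquad \sum_ka_kd_k^2\le\bar{\mathcal E}. \tag{8}$$

We have $z_k-g_k^T\theta^*=d_k+\chi_{\delta_k}(\xi_k-d_k)$. Set
$$\eta_k=\chi_{\delta_k}(\xi_k)-\chi_0(\xi_k)+d_k\big(1-\chi_{\delta_k}'(\xi_k)\big),$$
and let $b_k$ be the Taylor remainder. By (5), (8) and $\delta_k\ge a_k$,
$$\sum_kb_k^2\le C\sum_kd_k^4/\delta_k\le C\bar{\mathcal E}^2.$$

By (5), $\eta_k$ is a martingale difference. Since $V_k\succeq W_{k-1}$, we have $h_k\le a_k^2$, and so
$$h_k\,\mathbb E[\eta_k^2\mid\mathcal F_{k-1}]\le2h_kD(\delta_k)+Ca_kd_k^2.$$
The last term is controlled by (8). For the other, (7) shows that at most $Ct^{-7}$ indices have $\delta_k\ge t$. Thus $\sum_{\delta_k\ge t}h_k\le C\log(e/t)$ by Lemma 2(a). Put $t_l=\exp(1-2^l)$ and group the indices by $\delta_k\in(t_{l+1},t_l]$. As $D$ is nondecreasing,
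$$\sum_kh_kD(\delta_k)\le C\sum_{l\ge0}2^lD(t_l)\le C\Big(D(1)+\int_0^1D(\delta)\frac{d\delta}\delta\Big).\qquad∎$$

**Theorem 4:** Suppose (A1) and (A2) hold, and let $\tilde\theta_k$ be given by Algorithm 1.

1. Let $J=\infty$. For every $\theta^*$, almost surely, $\tilde\theta_k$ converges to a point of $\theta^*+\mathcal N$ and $\sup_k\|\tilde\theta_k-\theta^*\|_{V_k}<\infty$.
2. Let $J<\infty$. For Lebesgue-almost every $\theta^*$, almost surely, $\tilde\theta_k$ converges to a point of $\theta^*+\mathcal N$. If $\theta^*$ is drawn independently from any density, then $\|\tilde\theta_k-\theta^*\|_{V_k}$ is bounded in probability.

In particular, at these parameters $\tilde\theta_k\to\theta^*$ almost surely on the event $\{\lambda_{\min}(V_k)\to\infty\}$.

*Proof:* We treat $\hat\theta_k$ first and then pass to $\tilde\theta_k$.

*Step 1: Decomposition.* Put $w_k=\hat\theta_k-\theta^*$. By Lemma 3, $V_kw_k=S_k+R_k$, where
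$$S_k=-\frac{\theta^*}J+\sum_{i\le k}g_i\chi_0(\xi_i),\qquad R_k=\Big(\frac1J-1\Big)\theta^*+\sum_{i\le k}g_i(\eta_i+b_i).$$
Let $e_k$ and $\mathcal E$ be the quantities of Lemma 2 for $R_k$, with $v_k=g_k$. The square root of the energy is subadditive in $(R_0,r_1,r_2,\dots)$. Apply part (b) to the $b_i$ and part (c) to the rest. This gives
$$\mathbb E\,\mathcal E^{1/2}<\infty. \tag{9}$$

*Step 2: An error bound without a logarithm.* We claim that
$$\mathbb E[S_k\mid\mathcal G_k]=0,\qquad \sup_k\mathbb E\|w_k\|_{V_k}<\infty. \tag{10}$$
If $J=\infty$, then $S_k=0$ and even $\sup_k\|w_k\|_{V_k}\le\mathcal E^{1/2}$.

Let $J<\infty$. Because the policy does not involve $\theta^*$, the conditional density of $\theta^*$ given $\mathcal G_k$ is proportional to
$$e^{-\|\theta\|^2/2}\prod_{i\le k}f(y_i-g_i^T\theta).$$
It belongs to $W^{1,1}(\mathbb R^m)$, since $f$ is bounded and $f'\in L^1$. Its logarithmic gradient at $\theta^*$ is $JS_k$. Let $T$ be a smooth vector field in $\theta$, possibly depending on the data, that is bounded together with its derivative. Integration by parts gives
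$$J\,\mathbb E[S_k^TT(\theta^*)\mid\mathcal G_k]=-\mathbb E[\operatorname{div}T(\theta^*)\mid\mathcal G_k].$$
Constant fields give the first claim in (10). For the second, take
$$T(\theta)=\frac{\hat\theta_k-\theta}{(1+\|\hat\theta_k-\theta\|_{V_k}^2)^{1/2}}.$$
Then $-\operatorname{div}T\le m$ and $\|T\|_{V_k}\le1$. Substituting $S_k=V_kw_k-R_k$, we obtain
$$\mathbb E\|w_k\|_{V_k}-1\le\mathbb E\frac{\|w_k\|_{V_k}^2}{(1+\|w_k\|_{V_k}^2)^{1/2}}\le\frac mJ+\mathbb E\,\mathcal E^{1/2}.$$

*Step 3: Convergence.* By Lemma 2(a),
$$\hat\theta_k-\hat\theta_{k-1}=V_k^{-1}g_k\big(\chi_0(\xi_k)+\eta_k-g_k^TV_{k-1}^{-1}S_{k-1}+b_k-e_k\big).$$
Given $\mathcal G_{k-1}$, the first three terms in parentheses have mean zero, the third by (10). The Cauchy–Schwarz inequality, Lemmas 2(a) and 3, and (9) give
$$\sum_k\mathbb E\big\|\mathbb E[\hat\theta_k-\hat\theta_{k-1}\mid\mathcal G_{k-1}]\big\|\le\sqrt m\;\mathbb E\Big(\sum_k(b_k-e_k)^2\Big)^{1/2}<\infty.$$
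By (10), $\hat\theta_k$ is bounded in $L^1$. It is therefore an $L^1$-bounded martingale plus an absolutely convergent drift, so it has an almost sure limit $\hat\theta_\infty$.

For each $j$, Fatou's lemma gives $\mathbb E\|\hat\theta_\infty-\theta^*\|_{V_j}\le\sup_k\mathbb E\|w_k\|_{V_k}$. Monotone convergence in $j$ shows that $\hat\theta_\infty-\theta^*\in\mathcal N$ almost surely.

*Step 4: Estimating the noise law.* Let $\Delta_n$ be the supremum of $|\int u\,d(\nu_n-\nu)|$ over $C^1$ functions with $\|u'\|_2\le1$ and $\|u'\|_\infty\le1$.

By Lemma 2(a) and (c), the squared differences between the first $n$ residuals and $\xi_1,\dots,\xi_n$ have expected sum at most $C\log(2+n)$. The empirical distribution function of $\xi_1,\dots,\xi_n$ has expected squared $L^2$ error at most $\mathbb E|\xi|/n$. Hence $\mathbb E\Delta_n^2\le C\log(2+n)/n$. Since $\delta_k\ge k^{-1/7}$,
$$\sum_k\Delta_{k^2}^2\,\delta_k^{-6}<\infty\quad\text{almost surely}. \tag{11}$$

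Let $\tilde\varphi$ solve (4) for $\nu_n$, and put $u=\tilde\varphi-\varphi_\delta$. Subtracting the two versions of (4) gives
$$\delta\|u\|_H^2\le\int(u'-\varphi_\delta u)\,d(\nu_n-\nu)\le\Delta_n(1+2/\delta)\|u\|_H.$$
Thus $\|u\|_H\le3\Delta_n\delta^{-2}$. Both $J_\delta$ and the centering constant in $\chi_\delta$ then change by at most $4\Delta_n\delta^{-2}$. Once this is below $J_1/2$, the function $\chi_\delta$ changes uniformly by at most $C\Delta_n\delta^{-3}$. By (11), $\sum_k(\tilde z_k-z_k)^2<\infty$ almost surely.

Apply Lemma 2(a) and (b) with $R_0=0$ and $r_k=\tilde z_k-z_k$. The sequence $\tilde\theta_k-\hat\theta_k$ has bounded $V_k$-norm and absolutely summable increments. It therefore converges to a point of $\mathcal N$.

This proves part 1. Part 2 follows from Fubini's theorem and the fact that boundedness in probability is preserved by an absolutely continuous change of measure. ∎

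The delay $k^2$ is chosen for convenience. For any $\beta>1$, the same proof works with delay $\lceil k^\beta\rceil$ and $\delta_k=\max(a_k,k^{-(\beta-1)/7})$.

### B. Strongly monotone and monotone mappings

**Assumption 3 (A3):** The set $K_x$ is compact and convex, and $K_\theta$ is closed and convex. The maps $F$ and $g$ are continuous, and $F(\cdot;\theta)$ is monotone for every $\theta\in K_\theta$. The steplengths satisfy $\gamma_k>0$, $\gamma_k\to0$ and $\sum_k\gamma_k=\infty$.

**Algorithm 2:** Observe (2) with $g_k=g(x^k)$, and set
$$\theta^k=\operatorname*{argmin}_{\theta\in K_\theta}\Big\{\|\theta\|^2+\sum_{i\le\sqrt k}(\tilde z_i-g_i^T\theta)^2\Big\},\qquad x^{k+1}=\Pi_{K_x}\big(x^k-\gamma_kF(x^k;\theta^k)\big).$$

**Theorem 5:** Suppose (A1)–(A3) hold. For almost every $\theta^*\in\operatorname{int}K_\theta$, and for every such $\theta^*$ if $J=\infty$, Algorithm 2 has the following properties almost surely.

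1. The estimates converge to some $\theta^\infty\in\theta^*+\mathcal N$. Under minimal excitation, $\theta^\infty=\theta^*$.
2. Every limit point of $\bar x^k=\sum_{i\le k}\gamma_ix^i/\sum_{i\le k}\gamma_i$ solves VI$(K_x,F(\cdot;\theta^\infty))$.
3. If $F(\cdot;\theta^\infty)$ is strongly monotone, then $x^k$ converges to the solution $x^\infty$ of this problem, and $g(x^\infty)^T\theta^\infty=g(x^\infty)^T\theta^*$.

*Proof:* Let $q_j(v)=\|v\|_{V_j}^2$ and $q=\sup_jq_j$. The function $q$ is a positive definite quadratic form on $\mathcal N$ and is infinite elsewhere. With $j=\lfloor\sqrt k\rfloor$, we have $\theta^k=\tilde\theta_j+v_j$, where $v_j$ minimizes $q_j$ on $K_\theta-\tilde\theta_j$.

By Theorem 4, $\tilde\theta_j\to\tilde\theta_\infty\in\theta^*+\mathcal N$. Hence $q$ has a unique minimizer $v^*$ on $K_\theta-\tilde\theta_\infty$. For $0<t\le1$, the vector $(1-t)v^*+t(\theta^*-\tilde\theta_\infty)$ lies in $\mathcal N$ and in the interior of this set. It is thus feasible for all large $j$. Letting $t\downarrow0$ gives $\limsup q_j(v_j)\le q(v^*)$.

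So $v_j$ is bounded, and each of its limit points $v$ lies in $K_\theta-\tilde\theta_\infty$ and satisfies $q_i(v)\le q(v^*)$ for all $i$. Therefore $v_j\to v^*$, which proves part 1.

Now $F(\cdot;\theta^k)\to F(\cdot;\theta^\infty)$ uniformly on $K_x$. For $x\in K_x$, nonexpansiveness of the projection gives
$$\|x^{k+1}-x\|^2\le\|x^k-x\|^2-2\gamma_kF(x^k;\theta^\infty)^T(x^k-x)+o(\gamma_k).$$
Monotonicity and summation yield $\limsup F(x;\theta^\infty)^T(\bar x^k-x)\le0$. Minty's lemma gives part 2.

Under strong monotonicity, taking $x=x^\infty$ gives
$$\|x^{k+1}-x^\infty\|^2\le(1-c\gamma_k)\|x^k-x^\infty\|^2+o(\gamma_k),$$
so $x^k\to x^\infty$. The last identity in part 3 follows from $\theta^\infty-\theta^*\in\mathcal N$. ∎

## IV. NOISE UNDER WHICH LEARNING FAILS

We now show that (A2) cannot be omitted. The noise will have very rare, very narrow components. By waiting for one of them, a policy can measure the parameter precisely, up to an ambiguity that conceals one bit. It then uses the measurement to generate excitation that continues to conceal that bit.

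**Assumption 4 (A4):** The function $\Phi:(0,1]\to[1,\infty)$ is nonincreasing, $\Phi(\delta)=\delta^{-o(1)}$ as $\delta\to0$, and
$$\int_0^1\frac{d\delta}{\delta\,\Phi(\delta)}=\infty.$$

We center the noise at the end of the construction. This does not change $J_\delta$, and the policy can add the known mean back to each observation.

Set $p_i=\exp(-10^i)$ and $G_i=\Phi(p_{i+1}^6)$. Splitting the integral in (A4) at the points $p_i^6$ shows that
$$\sum_i10^i/G_i=\infty. \tag{12}$$
Take $i_0$ so large that $G_i\le1/p_i$ for $i\ge i_0$. Select $i_0$, and then each later index at which $G_i$ exceeds twice its value at the last selected index. Call the selected set $\mathcal I$. Put $s_i=(p_i/G_i)^{1/2}\in[p_i,1]$ and
$$f_0=\Big(1-\sum_{i\in\mathcal I}p_i\Big)\mathsf N(0,1)+\sum_{i\in\mathcal I}p_i\,\mathsf N(10^i,s_i^2),$$
where $\mathsf N$ denotes a normal density.

Let $\mathcal D$ consist of the densities $(1-\varrho)f_0+\varrho f_1$, where $0\le\varrho<1$ and $f_1$ is a finite mixture of normal densities with negative means and variances at most one.

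**Lemma 6:** Every density in $\mathcal D$ satisfies $J_\delta\ge c\Phi(\delta)$ for some $c>0$. The same holds if the mixture $f_1$ is countable.

*Proof:* It suffices to consider $p_{i+1}^6\le\delta\le p_i^6$ with $i$ large. If $\Phi$ is bounded, use $J_\delta\ge J_1$. Otherwise, the last selected index $l\le i$ tends to infinity with $i$.

Use $u(x)=u_0((x-10^l)/s_l)$ in (3), where $u_0\in C_c^\infty(-1,1)$ and $u_0'$ has positive mean under $\mathsf N(0,1)$. All components other than the $l$th give the support of $u$ total mass $o(p_l)$. Therefore
$$\mathbb Eu'\ge cp_l/s_l,\qquad \mathbb Eu^2\le Cp_l,\qquad \delta\|u\|_H^2\le Cp_l^6s_l^{-5}\le Cp_l.$$
Thus $J_\delta\ge cG_l\ge cG_i/2\ge c\Phi(\delta)/2$. ∎

The next lemma locates an unknown offset through widely spread guesses, while the outputs look like pure noise. The *spread* of $\mu_1,\dots,\mu_n$ is $\min_t\sum_k(\mu_k-t)^2$.

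**Lemma 7:** Let $f\in\mathcal D$ and $\epsilon,w>0$. There are a finitely supported random variable $A\in[0,w]$, an integer $n$, and measurable maps $\mu_k:\mathbb R^{k-1}\to[0,w]$ and $\hat A:\mathbb R^n\to[0,w]$ with the following properties. Let $\boldsymbol\xi=(\xi_1,\dots,\xi_n)$ be i.i.d. with density $f$ and independent of $A$, and define
$$o_k=A-\mu_k(o_1,\dots,o_{k-1})+\xi_k.$$

1. The laws of $(A,\mathbf o)$ and $(\hat A(\boldsymbol\xi),\boldsymbol\xi)$ are within $\epsilon$.
2. With probability at least $1-\epsilon$, the guesses $\mu_k(\xi_1,\dots,\xi_{k-1})$ have spread at least one.

*Proof:* *Step 1: One block.* Fix a large $i$ and write $p=p_i$. Obtain $f^{[i]}$ from $f$ by deleting the components of $f_0$ with index above $i$ and renormalizing. It is within $2p^{10}$ of $f$, and its fourth moment is bounded uniformly in $i$. Its components have standard deviations $\sigma_l\ge p$ and weights $\omega_l$ with $\sum_l\omega_l/\sigma_l^2\le CG_i$. In this step the noise has density $f^{[i]}$.

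Shifting a normal variable of variance $\sigma^2$ by an independent $T$ gives chi-square divergence $\mathbb E\exp(TT'/\sigma^2)-1$ from the unshifted law, where $T'$ is an independent copy of $T$. By joint convexity of the divergence, for $|T|\le p$ the divergence of $T+\xi$ from $\xi$ is at most
$$p^{-4}(\mathbb ET^2)^2\ \text{ if }\mathbb ET=0,\qquad C_1G_iT^2\ \text{ if }T\text{ is constant}. \tag{13}$$

Let $A_i$ be uniform on $\{p^4,2p^4,\dots,Lp^4\}$, where $L=\lfloor1/p\rfloor$, and let $n_i=\lceil p^{-9}\rceil$. For $k\le n_i$, let $\mu_k$ be the conditional mean of $A_i$ given the previous outputs. Let $\hat A_i$ be the grid point nearest to the average of $o_k+\mu_k-\mathbb E\xi$ over $k\le n_i$. For $n_i<k\le2n_i$, take $\mu_k=\hat A_i$.

The $L^4$ error of a conditional mean is at most twice that of any other estimator. Comparison with the sample mean gives
$$\sum_{k\le n_i}\mathbb E(A_i-\mu_k)^4\le\sum_{k\ge1}\min\{p^{12},C(k-1)^{-2}\}\le Cp^6.$$
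Relative entropy is at most chi-square divergence. By (13), the chain rule and Pinsker's inequality, the first $n_i$ outputs are thus within $Cp$ of pure noise. Chebyshev's inequality gives $\mathbb P(\hat A_i\ne A_i)\le Cp$. When $\hat A_i=A_i$, the remaining outputs are pure noise. Property 1 therefore holds for the block with error $Cp$.

To bound the spread, put $\ell_i=(\log L)/(2C_1G_i)$. For a grid point $a$, let
$$E_a=\Big\{\hat A_i=a,\ \sum_{k\le n_i}(\mu_k-a)^2\le\ell_i\Big\}.$$
Let $\Lambda_a$ be the likelihood ratio of the first $n_i$ outputs, given $A_i=a$, with respect to the pure-noise law $\mathbb P_0$. By (13) and successive conditioning,
$$\mathbb E_0\Big[\Lambda_a^2\exp\Big(-C_1G_i\sum_{k\le n_i}(\mu_k-a)^2\Big)\Big]\le1.$$
The Cauchy–Schwarz inequality gives $\mathbb P(E_a\mid A_i=a)\le L^{1/4}\mathbb P_0(E_a)^{1/2}$. The events $E_a$ are disjoint, so the average over $a$ is at most $L^{-1/4}$.

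Pair each of the first $n_i$ guesses with one of the last $n_i$. The spread is then at least $\ell_i/2$, except with probability $Cp^{1/4}$. By property 1, the same is true under pure noise.

*Step 2: Concatenation.* Take independent $A_{i_1},\dots,A_{i_2}$, and let $A=\sum_iA_i$ and $\hat A=\sum_i\hat A_i$. Run the blocks in order, adding $\sum_{l<i}\hat A_l$ to the guesses of block $i$.

In block $i$, replace $f$ by $f^{[i]}$ and drop the shift $\sum_{l>i}A_l\le2p_i^{30}$. This changes the joint law by at most $2n_i(2p_i^{10}+2p_i^{29})\le Cp_i$. After these changes, each block behaves as in Step 1 whenever the earlier estimates are correct.

The total error is therefore at most $C\sum_{i\ge i_1}p_i^{1/4}$, and all offsets and guesses lie in $[0,\sum_{i\ge i_1}p_i^3]$. Choose $i_1$ large. Spread is superadditive over blocks, and (12) allows us to choose $i_2$ with $\sum_i\ell_i/2\ge1$. ∎

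From now on, $\theta^*$ is uniform on $[0,1]\times[0,2)$, and the concealed bit is $B=\lfloor\theta_2^*\rfloor$. An *experiment* consists of a noise density $f\in\mathcal D$, a deterministic policy of finite horizon with data $Y$, and a measurable function $\alpha=\alpha(Y)$ with $\sup|\alpha|<1/2$. Put
$$\theta'=\theta^*-B(\alpha,1)^T.$$
The *defect* of the experiment is the distance between the laws of $(Y,\theta')$ given $B=0$ and given $B=1$.

**Lemma 8:** Given an experiment with density $f$, an integer $j\ge1$ and $\epsilon>0$, there is a new experiment with the following properties.

1. Its policy appends finitely many regressors of norm at most two, whose outer products always sum to at least $\mathbf I/4$.
2. Its density is $(1-\varrho)f+\varrho f_1$ with $\varrho\le\epsilon$. Here $f_1$ is a finite normal mixture with variances at most one and means within $1/2$ of $-j$.
3. Its defect exceeds the old defect by at most $\epsilon$.

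*Proof:* We first keep $f$ and allow two auxiliary observations whose noise we design. Step 3 replaces them by ordinary observations. It suffices to make each error below arbitrarily small.

*Step 1: An ambiguous measurement.* Take $A$ from Lemma 7, with $w<1/2-\sup|\alpha|$. Let $N_1,N_2$ be uniform on $\{1,\dots,2M\}$ and let $Z_1,Z_2$ be standard normal. These five variables are independent of each other and of $(Y,\theta^*)$. With $\iota=N_2\bmod2$, observe
$$O_1=\theta_2^*+(N_1+\tau Z_1),\qquad O_2=\theta_1^*+(4-\alpha)\theta_2^*+(4N_2-\iota A+\tau Z_2).$$
Put $\vartheta=\theta'-(\iota A,0)^T$ and $\bar N_l=N_l+B$. Then
$$O_1=\vartheta_2+\bar N_1+\tau Z_1,\qquad O_2=\vartheta_1+(4-\alpha)\vartheta_2+4\bar N_2+\tau Z_2.$$
Thus all data so far are functions of $X=(Y,\vartheta,\bar N_1,\bar N_2,Z_1,Z_2)$.

Let $X_0=(Y,\theta',N_1,N_2,Z_1,Z_2)$, which is independent of $A$ given $B$. Given $B$, the pair $(Y,\theta')$ has a Lebesgue density, and translation is continuous in $L^1$. Also, shifting both $N_1$ and $N_2$ by one costs at most $1/M$. For small $w$ and large $M$, the conditional laws of $(X,A)$ and $(X_0,A)$ given $B$ are therefore arbitrarily close. Fix $w$ and $M$, and then the objects of Lemma 7.

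We have $\vartheta_2\in(0,1)$ almost surely and $|\vartheta_1|\le3/2$. Set $\hat\vartheta_2=O_1\bmod1$, and write
$$O_2-(4-\alpha)\hat\vartheta_2=4\hat N+\hat\vartheta_1,\qquad \hat N\in\mathbb Z,\quad\hat\vartheta_1\in[-2,2).$$
As $\tau\to0$, $\hat\vartheta\to\vartheta$ in probability and $\mathbb P(\hat N=\bar N_2)\to1$. On the latter event, the observed parity $\pi=\hat N\bmod2$ satisfies
$$\iota=\pi+(1-2\pi)B. \tag{14}$$

*Step 2: Excitation.* Make $n$ ordinary observations, indexed here from one, with
$$g_k=\big(1,\,-\alpha-(1-2\pi)\mu_k\big)^T,\qquad o_k=y_k-g_k^T\hat\vartheta-\pi\mu_k,$$
where $\mu_k=\mu_k(o_1,\dots,o_{k-1})$. Set $\alpha_+=\alpha+(1-2\pi)\hat A(\mathbf o)$, so that $\sup|\alpha_+|<1/2$. When (14) holds, substitution gives
$$o_k=\iota(A-\mu_k)+\xi_k+g_k^T(\vartheta-\hat\vartheta), \tag{15}$$
$$\theta'_+:=\theta^*-B(\alpha_+,1)^T=\vartheta+\big(\pi\hat A+\iota(A-\hat A),\,0\big)^T.$$
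Hence the data and $\theta'_+$ are functions of the triple $(X,\mathbf o,\iota(A-\hat A))$. These functions do not depend on $B$.

For small $\tau$, dropping the last term in (15) changes the joint law arbitrarily little, again by continuity of translation. Next replace the law of $(X,A)$ by that of $(X_0,A)$. Given $X$ and $B$, the bit $\iota=(\bar N_2-B)\bmod2$ is then fixed, and $A$ has its original law.

If $\iota=0$, the outputs are pure noise. If $\iota=1$, Lemma 7 applies. So, given $B$, the triple is arbitrarily close in law to $(X_0,\boldsymbol\xi,0)$, where $\boldsymbol\xi$ is independent pure noise. The two conditional laws of $X_0$ differ by exactly the old defect. The defect therefore grows arbitrarily little.

Suppose the guesses have spread at least one. The second coordinate of each $g_k$ is at most $1/2$ in magnitude, so every unit vector $v$ satisfies
$$\sum_{k\le n}(g_k^Tv)^2\ge\max\big\{v_2^2,\ (|v_1|-|v_2|/2)_+^2\big\}\ge1/4.$$
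In this case append two zero regressors. Otherwise append the two coordinate vectors. The second case has arbitrarily small probability by Lemma 7.

*Step 3: Removing the auxiliary observations.* Each has the form $O=g^T\theta^*+\zeta$, where $g$ is bounded and $\zeta$ has a finite normal mixture law. We remove them one at a time.

Mix the current density with weight $\varrho'$ of the law of $-j+\kappa\zeta$. Choose $\varrho'$ so small that this has negligible effect on the finitely many ordinary observations already present. Then choose $M'$ with $(1-\varrho')^{M'}$ small.

Replace $O$ by $M'$ ordinary observations. Use the regressor $\kappa g$ until an answer $y$ satisfies $|y+j|\le\sqrt\kappa$, and use zero regressors afterwards. Take $(y+j)/\kappa$ as the value of $O$, or zero if there is no such answer.

Let $\kappa\to0$ with $M'$ fixed. Answers whose noise comes from the old density approach pure noise in total variation, and they miss the window with probability tending to one. The first answer whose noise comes from the new component equals $-j+\kappa(g^T\theta^*+\zeta)$. It falls in the window with probability tending to one.

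Up to arbitrarily small error, the $M'$ answers can therefore be generated from $O$ by a randomization independent of $\theta^*$. Such a randomization cannot increase the defect. ∎

**Theorem 9:** Suppose (A4) holds, and let $\epsilon>0$. There are a noise law $\nu$ and a deterministic policy with $m=2$, satisfying (A1), for which the following hold.

1. The law $\nu$ has a positive $C^\infty$ density and moments of every order. It is within $\epsilon$ of the standard normal law, and $J_\delta\ge c\Phi(\delta)$.
2. For every parameter and every noise realization, $\lambda_{\min}(V_k)\to\infty$.
3. For $\theta^*$ uniform on $[0,1]\times[0,2)$, the laws of the entire sequence $(y_k)$ given $\theta_2^*<1$ and given $\theta_2^*\ge1$ are within $\epsilon$.

Consequently, any sequence of estimators, even one that knows $\nu$ and the policy, converges in probability to $\theta^*$ on at most a fraction $(1+\epsilon)/2$ of this rectangle.

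*Proof:* Fix a small $\epsilon'>0$. Start with density $f_0$, no data and $\alpha=0$. The defect is zero. At stage $j$, apply Lemma 8 with tolerance $\epsilon'2^{-j}/(1+T_{j-1})$, where $T_{j-1}$ is the current horizon. The policies extend one another, and $\lambda_{\min}(V_{T_j})\ge j/4$ always. Every defect is at most $\epsilon'$.

The densities converge in total variation, and the limit is within $\epsilon'/T_j$ of the density at stage $j$. Under the limit, the laws of the first $T_j$ observations given $B=0$ and given $B=1$ are thus within $3\epsilon'$. Letting $j\to\infty$ gives the same bound for the entire sequence.

The limit is a normal mixture with variances at most one and with finitely many means in each bounded interval. Each derivative of such a normal density is uniformly bounded at distance at least one from its mean. The mixture is therefore positive and $C^\infty$.

Its weights are at most $\exp(-10^i)$ at $10^i$ and at most $\epsilon'2^{-j}$ near $-j$, so all moments are finite. Lemma 6 gives the bound on $J_\delta$. For large $i_0$ and small $\epsilon'$, both its mean and its distance from $\mathsf N(0,1)$ are arbitrarily small. Centering it gives $\nu$.

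Finally, no function of the data guesses $B$ correctly with probability above $(1+\epsilon)/2$. Apply this to the integer part of the estimate of $\theta_2^*$, and use Fatou's lemma. ∎

In this example, any two fixed parameters give mutually singular laws, by the martingale strong law applied along their difference. The family is thus pairwise singular but admits no consistent estimator, a distinction studied abstractly in [24].

**Corollary 10:** Let $\Phi:(0,1]\to[1,\infty)$ be nonincreasing with $\Phi(\delta)=\delta^{-o(1)}$. Consider the noise laws in (A1) that satisfy $J_\delta\ge c\Phi(\delta)$ for some $c>0$. The following are equivalent.

1. $\int_0^1d\delta/(\delta\,\Phi(\delta))<\infty$.
2. For every such law and every policy, Algorithm 1 is strongly consistent on $\{\lambda_{\min}(V_k)\to\infty\}$ at every parameter.
3. For every such law and every policy that guarantees minimal excitation, some estimator is consistent in probability at almost every parameter.

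*Proof:* Statement 1 forces $J=\infty$ and (A2), so Theorem 4 gives statement 2. Statement 2 implies statement 3. If statement 1 fails, Theorem 9 refutes statement 3. ∎

## V. CONCLUDING REMARKS

Under (A2), a learner needs neither the logarithmic margin of Lai and Wei nor knowledge of the noise law. One estimator recovers everything that the decisions excite, and the associated joint scheme converges. Without a condition of this kind, minimal excitation can leave the parameter unlearnable, even for smooth and nearly Gaussian noise.

The results concern bounded regressors and i.i.d. noise. They do not assert that a given scheme generates minimal excitation, and they replace the least-squares step of [1]. Corollary 10 is sharp for lower bounds on the growth of $J_\delta$, but it does not classify individual laws. In particular, we leave open whether finite Fisher information alone suffices at almost every parameter, and whether the delay in Algorithm 1 can be removed.

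## REFERENCES

[1] H. Jiang and U. V. Shanbhag, "On the convergence of joint schemes for online computation and supervised learning," *Proc. IEEE CDC*, 2012.

[2] H. Jiang and U. V. Shanbhag, "On the solution of stochastic optimization and variational problems in imperfect information regimes," *SIAM J. Optim.*, vol. 26, 2016.

[3] H. Ahmadi and U. V. Shanbhag, "On the resolution of misspecified convex optimization and monotone variational inequality problems," arXiv:1408.5532.

[4] N. B. Keskin and A. Zeevi, "On incomplete learning and certainty-equivalence control," *Oper. Res.*, vol. 66, 2018.

[5] T. Kaji, M. Kandori, and Y. Yamamoto, "Persistent misperception with correctly specified models, Part I: General smooth policy," arXiv:2611.39026.

[6] T. L. Lai, H. Robbins, and C. Z. Wei, "Strong consistency of least squares estimates in multiple regression II," *J. Multivariate Anal.*, vol. 9, 1979.

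[7] T. L. Lai and C. Z. Wei, "Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems," *Ann. Statist.*, vol. 10, 1982.

[8] T. Lattimore, "A lower bound for linear and kernel regression with adaptive covariates," *Proc. COLT*, 2023.

[9] K. Khamaru, Y. Deshpande, T. Lattimore, L. Mackey, and M. J. Wainwright, "Near-optimal inference in adaptive linear regression," arXiv:2107.02266.

[10] J. Sternby, "On consistency for the method of least squares using martingale theory," *IEEE Trans. Automat. Control*, vol. 22, 1977.

[11] H. Rootzén and J. Sternby, "Consistency in least-squares estimation: A Bayesian approach," *Automatica*, vol. 20, 1984.

[12] P. R. Kumar, "Convergence of adaptive control schemes using least-squares parameter estimates," *IEEE Trans. Automat. Control*, vol. 35, 1990.

[13] I. Hu, "Strong consistency of Bayes estimates in stochastic regression models," *J. Multivariate Anal.*, vol. 57, 1996.

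[14] L. Guo, "Self-convergence of weighted least-squares with applications to stochastic adaptive control," *IEEE Trans. Automat. Control*, vol. 41, 1996.

[15] K. Du, Y. Nair, and L. Janson, "Bernstein-von Mises for adaptively collected data," arXiv:2511.06639.

[16] G. Vasileiou, L. Zhang, and S. Zhang, "A no-regret framework for adaptive incentive design," arXiv:2606.02529.

[17] Z. Liu, "Control and identification in least-squares self-tuning regulation with unknown input gain," arXiv:2609.11831.

[18] C. J. Stone, "Adaptive maximum likelihood estimators of a location parameter," *Ann. Statist.*, vol. 3, 1975.

[19] P. J. Bickel, "On adaptive estimation," *Ann. Statist.*, vol. 10, 1982.

[20] D. D. Cox, "A penalty method for nonparametric estimation of the logarithmic derivative of a density function," *Ann. Inst. Statist. Math.*, vol. 37, 1985.

[21] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.

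[22] L. A. Shepp, "Distinguishing a sequence of random variables from a translate of itself," *Ann. Math. Statist.*, vol. 36, 1965.

[23] P. J. Huber, *Robust Statistics*. Wiley, 1981.

[24] R. D. Mauldin, D. Preiss, and H. von Weizsäcker, "Orthogonal transition kernels," *Ann. Probab.*, vol. 11, 1983.
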